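# Full Coverage within a Constant Factor of Hindsight, Given Slightly Stronger Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Full-Coverage asks for the fewest seeds that influence every user of a social network. Long and Wong estimate this number by sampling the random diffusion and solving each sample exactly. Their estimate is the *hindsight optimum*, the cost of a marketer who knows the outcome of every recommendation in advance. In this paper, we ask whether a marketer who only observes the cascades of its own seeds can match it. Under the Linear Threshold (LT) model, such a marketer can lose a factor of $\Omega(\sqrt n/\log n)$ on $n$ users. We prove that any fixed increase in influence, however small, removes the dependence on $n$. Suppose that seeds have unit cost and that each user's probability of resisting is raised to the power $1+\epsilon$, where $0<\epsilon\le1$. Then, on every directed network and under every triggering model, an adaptive greedy algorithm influences all users with an expected number of seeds at most $O(\epsilon^{-3}\log(2/\epsilon))$ times the hindsight optimum of the original network. The algorithm runs in polynomial time for the Independent Cascade (IC) model and the LT model. For the LT model, a polynomial dependence on $1/\epsilon$ is necessary.**

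## I. INTRODUCTION

In viral marketing, a company pays a few users, called *seeds*, and relies on word of mouth to reach the others. Long and Wong [1] introduced the problem *J-MIN-Seed*, which minimizes the number of seeds subject to influencing at least $J$ users in expectation. They singled out the case where $J$ is the number $n$ of all users and named it *Full-Coverage*. This case arises when a message, such as a public health notice, must reach everyone.

Full-Coverage is easy on a deterministic graph. One seed is needed in each strongly connected component (SCC) that has no incoming edge, and these seeds suffice. For a probabilistic graph under the IC model, the algorithm of [1] samples deterministic graphs and averages their optimal values. However, each sample has its own seed set. The average therefore estimates what a company would pay if it knew the sample before choosing its seeds. We call this expected cost the *hindsight optimum*. The algorithm does not tell a real company whom to pay, and Full-Coverage under the LT model is left as future work in [1].

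*Can a real company achieve the hindsight optimum, up to a constant factor?*

Consider a directed cycle on $n$ users in which each edge fails independently with probability $q\in(0,1)$. With hindsight, we seed the user behind each failed edge, or any one user if no edge fails. This costs $nq+(1-q)^n$ seeds on average. A seed set fixed in advance must contain all $n$ users to be sure of covering them. Now suppose that the company can watch each cascade before choosing the next seed. It can always seed the user at whom the last cascade stopped, and it then pays at most one seed more than with hindsight. Thus, the question should be asked about *adaptive* seeding.

The answer is negative in general, since an LT network at its critical point can hide its best seeds from every adaptive policy. Our main result is that such obstacles are always fragile. In the *$\epsilon$-boosted* process, a user who would resist a set of influenced friends with probability $g$ resists it with probability $g^{1+\epsilon}$. This multiplies the probability of being persuaded by at most $1+\epsilon$. We show that this boost is worth as much as complete hindsight, up to a factor that depends only on $\epsilon$.

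Our contributions are as follows. Firstly, we give an adaptive algorithm that covers every network in the $\epsilon$-boosted process, for $0<\epsilon\le1$, at an expected cost of $O(\epsilon^{-3}\log(2/\epsilon))$ times the unboosted hindsight optimum (Theorem 3). This holds for all triggering models, including IC and LT, with no assumption on the graph or its weights. Secondly, we show that the boost cannot be dropped for the LT model, where a factor of $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ is unavoidable as $\epsilon\to0$ (Theorem 1). Thirdly, we prove the structural fact behind the algorithm: if the hindsight optimum is $H$, then one suitably randomized seed influences *each* user with probability $\Omega_\epsilon(1/H)$ in the boosted process (Theorem 2). Finally, for the IC model we obtain a polylogarithmic ratio with no boost, for all values of a global strength parameter outside a small exceptional set (Corollary 1). We do not settle whether the boost can be dropped for every IC network.

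Section II reviews related work, and Section III defines the problem. Section IV studies the influence of a single seed, which Section V uses to analyze the algorithm. Section VI gives two consequences, and Section VII concludes. The longer proofs are in the Appendix.

## II. RELATED WORK

Section II-A recalls the diffusion models, Section II-B discusses seed minimization, and Section II-C credits the techniques that we borrow.

### A. Diffusion Models

In the *triggering model* of Kempe et al. [2], a network $G$ has a set $V$ of $n$ nodes. Each node $y$ independently draws a *triggering set* $T_y\subseteq V\setminus\{y\}$ from its own distribution. The *live-edge graph* $L$ contains the edge $(x,y)$ whenever $x\in T_y$. A seed set influences the nodes reachable from it in $L$. We write
$$f_y(A)=\Pr[T_y\cap A\ne\emptyset].$$

*1) IC model:* Each $x$ belongs to $T_y$ independently with probability $w_{x,y}$.

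*2) LT model:* The set $T_y$ is $\{x\}$ with probability $w_{x,y}$ and is empty with the remaining probability. Hence, $f_y(A)=\sum_{x\in A}w_{x,y}$.

Every triggering model also has a *threshold description* [2]. Each node $y$ draws an independent threshold $\theta_y$, uniform on $(0,1)$, and becomes influenced once the influenced set $A$ satisfies $f_y(A)\ge\theta_y$. For every seed set, the final influenced set has the same distribution in the two descriptions.

### B. Seed Minimization

For seeds fixed in advance, greedy guarantees were given in [1] and by Goyal et al. [3]. Zhang et al. [4] required the target to be met with a prescribed probability.

Golovin and Krause [5] developed the framework of adaptive submodularity, and Tang et al. [6] gave a scalable $O(\log^2J)$-approximation for adaptive seed minimization. Logarithmic guarantees for adaptive submodular cover are also known [7]. These results compare an algorithm with the best adaptive policy, and their ratios grow with the instance. Ours uses the stronger hindsight benchmark and does not grow with the instance, but it needs the boost.

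The *adaptivity gap* compares adaptive policies with fixed seed sets. For influence maximization on directed IC networks, de Azevedo and Hennebelle [8] recently bounded it by $O(\log n/\log\log n)$. Neither side of that comparison knows the live-edge graph. Akbarpour et al. [9] showed that, on large classes of random networks, a few extra random seeds can replace optimal targeting. We consider arbitrary networks and require all users to be influenced.

### C. Resource Augmentation and Percolation

Trading a small extra resource for knowledge of the future is the idea of *resource augmentation*, as in the work of Kalyanasundaram and Pruhs [10].

Our Lemma 2 adapts an inequality of Hutchcroft [11, Proposition 3.1] from undirected percolation to triggering models. Its proof follows his method, which applies the decision tree inequality of O'Donnell et al. [12] to randomly marked nodes and builds on Duminil-Copin et al. [13]. Adding a small independent sample of edges, as in Lemma 3, is the standard device of *sprinkling*. Our contribution is to play these two estimates against each other over shrinking intervals, which eliminates $n$, and to use the hindsight optimum as a potential function.

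## III. PROBLEM

We define the problem in Section III-A and give two of its properties in Section III-B.

### A. Problem Definition

A *source* of $L$ is an SCC that no edge enters. As observed in [1], the minimum number of seeds that reach all of $L$ is its number of sources. Let $q_C$ be the probability that the set $C$ is a source. The *hindsight optimum* is
$$H(G)=\sum_{\emptyset\ne C\subseteq V}q_C.$$
It lies between $1$ and $n$. We set $H=0$ for the empty network.

*Definition 1 (Boost):* For $\epsilon\ge0$, the *$\epsilon$-boosted process* on $G$ is the threshold process with each $f_y$ replaced by
$$f_y^\epsilon(A)=1-(1-f_y(A))^{1+\epsilon}.$$
Node $y$ *resists* $A$ if $\theta_y>f_y^\epsilon(A)$. ■

We have $f_y\le f_y^\epsilon\le(1+\epsilon)f_y$. For the IC model, the boosted process is the IC process with probabilities $1-(1-w_{x,y})^{1+\epsilon}$. For the LT model, it keeps the weights and gives the thresholds the density $(1+\epsilon)(1-\theta)^\epsilon$ instead of the uniform density.

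A *policy* repeatedly seeds an uninfluenced node, waits for the cascade to end, and observes the set of influenced nodes. The thresholds are drawn once and are hidden from the policy. Every seed costs one unit.

*Problem 1 (Adaptive Full-Coverage):* Given $G$ and $\epsilon$, find a policy that influences all nodes in the $\epsilon$-boosted process and whose expected number of seeds is small compared with $H(G)$. ■

The following theorem explains why we allow a boost.

*Theorem 1:* For every $n\ge4$, there is an LT network $G$ on $n$ nodes with $H(G)\le1+\ln n$ and the following property. For every $0\le\epsilon\le1/\sqrt n$, every policy needs at least $\sqrt n/64$ seeds in expectation to influence all nodes in the $\epsilon$-boosted process. ■

With $\epsilon=0$, the ratio to hindsight is $\Omega(\sqrt n/\log n)$. With $0<\epsilon\le1/2$ and $n=\lfloor\epsilon^{-2}\rfloor$, it is $\Omega(\epsilon^{-1}/\log(1/\epsilon))$.

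### B. Properties

Suppose that $U$ is the set of nodes not yet influenced. The *residual network* $G_U$ has node set $U$, and each $y\in U$ draws $T_y$ conditioned on $T_y\subseteq U$.

*Property 1:* Conditioned on any history of a policy that leaves $U$ uninfluenced, the remaining process is the $\epsilon$-boosted process on $G_U$. ■

*Proof.* Let $A=V\setminus U$. The history constrains the threshold of each $y\in U$ only by requiring that $y$ resists $A$. Hence, these thresholds remain independent. For $B\subseteq U$, node $y$ resists $A\cup B$ with conditional probability
$$\left(\frac{1-f_y(A\cup B)}{1-f_y(A)}\right)^{1+\epsilon}=\Pr[T_y\cap B=\emptyset\mid T_y\subseteq U]^{1+\epsilon}.\qquad■$$

We measure the progress of a policy by $H(G_U)$. Let $O_v$ be the set influenced by the single seed $v$ in the boosted process, and define the *score* of $v$ as
$$Q(v)=\sum_Cq_C\Pr[O_v\cap C\ne\emptyset].$$
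In words, we run a cascade from $v$, draw an *independent* live-edge graph, and take the expected number of its sources that the cascade touches.

*Lemma 1 (Progress):* For every $\epsilon>0$ and every node $v$,
$$H(G)-\mathbb E\,H(G_{V\setminus O_v})\ge\frac{\epsilon}{1+\epsilon}\,Q(v).\qquad■$$

It remains to show that every network has a node whose score is at least a constant.

## IV. INFLUENCE OF A SINGLE SEED

We give two opposite estimates for large cascades in Section IV-A and combine them in Section IV-B. Throughout this section, $H=H(G)$.

### A. Large Cascades

The boosted process need not be a triggering model. We therefore analyze a weaker process that is one. Besides $T_y$, each node $y$ receives further independent copies of $T_y$ at the times of its own Poisson process of rate 1. Let $Z_y(t)$ be the union of $T_y$ and the copies received by time $t$. Let $R_t(v)$ be the set reachable from $v$ in the graph with triggering sets $Z_y(t)$. Then
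$$\Pr[Z_y(t)\cap A=\emptyset]=(1-f_y(A))\,e^{-tf_y(A)}.\tag{1}$$
Since $e^{-f}\ge1-f$, this is at least $(1-f_y(A))^{1+t}$. Running the two threshold descriptions with the same thresholds gives
$$\Pr[u\in O_v]\ge\Pr[u\in R_\epsilon(v)]\qquad\text{for all }u,v.\tag{2}$$

For a probability distribution $m$ on $V$, let $F_v(t)=m(R_t(v))$ be the weight reached from $v$. By the minimax theorem, we may define
$$c(t)=\max_\rho\min_u\sum_v\rho(v)\Pr[u\in R_t(v)]=\min_m\max_v\mathbb E\,F_v(t),\tag{3}$$
where $\rho$ and $m$ range over probability distributions on $V$. The uniform $\rho$ shows that $c(t)\ge1/n$. We write $\mathbb E[F;F\ge x]$ for $\mathbb E[F\,\mathbf 1\{F\ge x\}]$.

The first estimate says that if all nodes have small influence at some time, then large cascades are exponentially rare shortly before that time.

*Lemma 2 (Upper Estimate):* Fix $m$, and let $0\le a<b\le1$. Suppose that $\mathbb E\,F_y(b)\le\lambda$ for all $y$. If $z=(b-a)x/(4\lambda)\ge1$, then every node $v$ satisfies
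$$\mathbb E[F_v(a);F_v(a)\ge x]\le4\lambda e^{-z}.\qquad■$$

The second estimate says that a small hindsight optimum forces large cascades. Intuitively, a cascade that touches a source would inherit everything below that source if it were given an independent second attempt. A short interval of extra time supplies a fraction of this second attempt.

*Lemma 3 (Lower Estimate):* Fix $m$, and let $a\ge0$ and $0<h\le1$. Some node $v$ satisfies
$$\mathbb E\left[F_v(a+h);\,F_v(a+h)\ge\frac{h}{8H}\right]\ge\frac{h\,c(a)}{8}.\qquad■$$

### B. A Random Seed That Serves Every Node

For $0<\epsilon\le1$, put
$$\kappa=\frac{\epsilon^2}{512\ln(1024/\epsilon)}.$$

*Theorem 2:* For every triggering network $G$ and every $0<\epsilon\le1$, there is a distribution $\rho$ on $V$ such that
$$\sum_v\rho(v)\Pr[u\in O_v]\ge\frac{\kappa}{H(G)}\qquad\text{for every }u\in V.$$
In particular, some node $v$ has $Q(v)\ge\kappa$. ■

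The idea is as follows. If $c(\epsilon)$ is much smaller than $1/H$, then Lemmas 2 and 3 force $c(\epsilon/2)$ to be exponentially smaller still. We repeat this step on intervals of halving length, and $c$ eventually falls below $1/n$, which is impossible. The value of $n$ affects only the number of repetitions, so it does not appear in the bound.

## V. GREEDY ALGORITHM

We present the algorithm in Section V-A, its guarantee in Section V-B and its implementation in Section V-C.

### A. Algorithm Framework

Like the method of [1], Algorithm 1 samples live-edge graphs and finds their sources. It uses these sources as targets for scoring the candidate seeds.

**Algorithm 1** Source-Greedy

**Input:** a triggering network $G$ and a parameter $0<\epsilon\le1$.

1. $U\leftarrow V$ and $N\leftarrow\lceil16n^3/\kappa^2\rceil$
2. **while** $U\ne\emptyset$ **do**
3. &emsp;**for** each $v\in U$, perform $N$ independent trials of the following:
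4. &emsp;&emsp;sample a live-edge graph of $G_U$ and find its sources
5. &emsp;&emsp;simulate an independent boosted cascade from $v$ on $G_U$
6. &emsp;&emsp;count the sources that this cascade touches
7. &emsp;seed a node with the largest average count
8. &emsp;observe the real cascade and remove its nodes from $U$

### B. Theoretical Analysis

*Theorem 3 (Main Guarantee):* For every triggering network $G$ and every $0<\epsilon\le1$, Algorithm 1 influences all nodes in the $\epsilon$-boosted process. Its expected number of seeds is at most $\Gamma(\epsilon)\,H(G)$, where
$$\Gamma(\epsilon)=\frac{2048\ln(1024/\epsilon)}{\epsilon^3}.\qquad■$$

*Proof.* Each iteration influences a new node, so the algorithm covers $V$ after $K\le n$ iterations.

Condition on the history before an iteration, and let $Q$ be the score in $G_U$. The average count $\hat Q(v)$ has mean $Q(v)$ and variance at most $n^2/N$. Thus,
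$$\mathbb E\max_v|\hat Q(v)-Q(v)|\le\sqrt{n^3/N}\le\kappa/4.$$
By Theorem 2, $\max_vQ(v)\ge\kappa$. The chosen node therefore has expected score at least $\kappa/2$.

By Property 1 and Lemma 1, the iteration decreases $H(G_U)$ by at least $\epsilon\kappa/4$ in conditional expectation. This quantity starts at $H(G)$ and ends at $0$. Summing over the iterations gives $(\epsilon\kappa/4)\,\mathbb EK\le H(G)$. ■

Together, Theorems 1 and 3 show that the best ratio achievable on all LT networks is $(1/\epsilon)^{\Theta(1)}$ as $\epsilon\to0$. The same holds for the class of all triggering networks.

### C. Implementations

For the IC model, $G_U$ is the subnetwork induced by $U$. For the LT model, it is the LT network on $U$ with weights $w_{x,y}/(1-\sum_{x'\notin U}w_{x',y})$. Each trial needs one SCC decomposition and one simulated cascade. Hence, for both models, Algorithm 1 uses a number of arithmetic operations and random draws that is polynomial in $n$ and $1/\epsilon$. We have not optimized the constants or the sample size.

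## VI. UNBOOSTED NETWORKS AND PARTIAL COVERAGE

Section VI-A removes the boost for the IC model at most strengths of influence. Section VI-B considers targets $J<n$.

### A. Full-Coverage without a Boost (IC Model)

Given an IC network $G$ and a *strength* $t>0$, let $G(t)$ be the IC network with probabilities $1-(1-w_{x,y})^t$. The ordinary process on $G(t)$ is exactly the $\epsilon$-boosted process on $G(t/(1+\epsilon))$. We can therefore run Algorithm 1 with the latter network as its input.

*Corollary 1:* Let $G$ be an IC network with $n\ge2$, and let $0<\epsilon\le1$. There is a set $X\subseteq(0,\infty)$ with $\int_Xdt/t\le\epsilon\log_2n$ such that, for every $t\notin X$, this policy covers $G(t)$ in its ordinary process with at most $2\Gamma(\epsilon)\,H(G(t))$ seeds in expectation. ■

Here the policy and the benchmark face the same network. For $0<\eta\le1$, the choice $\epsilon=\eta/\log_2n$ gives a ratio polynomial in $\log n$ and $1/\eta$. The exceptional values of $\ln t$ then have total length at most $\eta$ on the whole real line.

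### B. Covering All but a Few Nodes

Let $H_J(G)$ be the expected minimum number of seeds that reach at least $J$ nodes of $L$. Seeding the remaining nodes one by one shows that $H(G)\le H_J(G)+n-J$. Thus, Algorithm 1 uses at most $\Gamma(\epsilon)(H_J(G)+n-J)$ seeds in expectation. For fixed $\epsilon$, this is a constant ratio whenever $n-J=O(H_J(G))$. Some dependence on $n-J$ is unavoidable.

*Property 2:* For all integers $\ell\ge1$ and $n>\ell^22^\ell$, there are an IC network on $n$ nodes and a target $J>n-\ell^22^\ell$ with $H_J\le3$, such that every policy needs at least $\ell/4$ seeds in expectation to influence $J$ nodes, for every boost $0\le\epsilon\le1$. ■

*Proof.* Take $\ell2^\ell$ disjoint directed paths with $\ell$ nodes each and edge probabilities $1/2$. Put all other nodes in one outward star with edge probabilities $1$. Let $J$ be the size of the star plus $\ell$.

Some path is entirely live, except with probability at most $e^{-2\ell}$. Hence, $H_J\le2+\ell e^{-2\ell}\le3$. On the other hand, a policy must influence $\ell$ path nodes. The boosted probabilities on the paths are at most $3/4$, so each seed adds at most $4$ path nodes in conditional expectation. ■

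## VII. CONCLUSION

In this paper, we studied whether the hindsight optimum for Full-Coverage, which the sampling method of Long and Wong estimates, can be attained by an actual campaign. With any fixed positive boost, adaptive seeding attains it up to a constant factor in every triggering model. Without a boost, this is false for the LT model. Two questions remain. One is the optimal exponent of $1/\epsilon$, which lies between $1$ and $3$. The other is whether every directed IC network admits a constant ratio with no boost.

## APPENDIX: PROOF OF LEMMAS/THEOREMS

**Proof of Theorem 1.** Let $G$ be the complete directed graph on $\{1,\dots,n\}$ with all weights $1/n$. Each node chooses a uniformly random parent in $V$, where choosing itself means having no parent. This is a classical random mapping, and covering it resembles cutting down a random tree [14]. The sources are the cycles of the mapping, including its fixed points. The expected number of cycles of length $k$ is at most $1/k$, so $H(G)\le1+\ln n$.

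Every residual network is again complete with equal weights. By Property 1 and induction on the number of uninfluenced nodes, all policies have the same expected cost. Consider the policy that always seeds the smallest uninfluenced node. It seeds $j$ exactly on the event $E_j$ that the seed set $\{1,\dots,j-1\}$ does not influence $j$.

First let $\epsilon=0$. Following parents from $j$ visits at least $k$ other nodes with probability $\prod_{l=1}^k(1-l/n)\le e^{-k^2/(2n)}$. Summing over $k\ge1$, the expected number of other nodes that reach $j$ is at most $\sqrt{\pi n/2}$. By symmetry, a given $i\ne j$ reaches $j$ with probability at most $\sqrt{\pi n/2}/(n-1)\le2/\sqrt n$. Thus, $\Pr_0[E_j]\ge1/2$ whenever $j-1\le\sqrt n/4$.

In the boosted process, the LT thresholds have density $(1+\epsilon)(1-\theta)^\epsilon$. The reciprocal of this density has integral $1/(1-\epsilon^2)$. By the Cauchy–Schwarz inequality,
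$$\Pr\nolimits_0[E_j]^2\le(1-\epsilon^2)^{-n}\Pr\nolimits_\epsilon[E_j]\le4\Pr\nolimits_\epsilon[E_j],$$
where we used $\epsilon^2\le1/n$. Hence, at least $\sqrt n/4$ nodes are each seeded with probability at least $1/16$. ■

**Proof of Lemma 1.** A set $C$ is a source exactly when $T_y\subseteq C$ for all $y\in C$ and $L$ is strongly connected on $C$. This event depends only on the triggering sets of the nodes in $C$. Hence, if $W$ is a possible value of $O_v$ and $C\cap W=\emptyset$, then $C$ is a source in the residual network $G_{V\setminus W}$ with probability
$$\frac{q_C}{\prod_{y\in C}(1-f_y(W))}.\tag{4}$$

For $v\notin C$, let $O^C$ be the final set of the boosted process from $v$ when the nodes of $C$ are never allowed to become influenced. It depends only on thresholds outside $C$. Define
$$Y_C=\prod_{y\in C}(1-f_y(O^C)),$$
and put $Y_C=0$ if $v\in C$.

For $W$ disjoint from $C$, we have $O_v=W$ exactly when $O^C=W$ and every node of $C$ resists $W$. Given $O^C$, all nodes of $C$ resist it with probability $Y_C^{1+\epsilon}$. Together with (4), this gives
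$$\Pr[O_v\cap C=\emptyset]=\mathbb E\,Y_C^{1+\epsilon},\qquad\mathbb E\,H(G_{V\setminus O_v})=\sum_Cq_C\,\mathbb E\,Y_C^{\epsilon}.$$
By concavity, $1-r^\alpha\ge\alpha(1-r)$ for $r\in[0,1]$ and $0<\alpha\le1$. Taking $r=Y_C^{1+\epsilon}$ and $\alpha=\epsilon/(1+\epsilon)$, we obtain
$$\sum_Cq_C\,\mathbb E[1-Y_C^\epsilon]\ge\frac{\epsilon}{1+\epsilon}\sum_Cq_C\,\mathbb E[1-Y_C^{1+\epsilon}]=\frac{\epsilon}{1+\epsilon}Q(v).\qquad■$$

**Proof of Lemma 2.** We use the following known inequality.

*Lemma 4 ([12, Theorem 3.2]):* Let $\phi$ and $\psi$ be $\{0,1\}$-valued functions of finitely many independent variables with finite ranges. Suppose that a decision tree computes $\phi$ and reads variable $y$ with probability $\delta_y$. Let $I_y$ be the probability that $\psi$ changes when variable $y$ is independently resampled. Then
$$2\,\mathrm{Cov}(\phi,\psi)\le\sum_y\delta_yI_y.\qquad■$$

Fix $v$, $s>0$ and $t\in[0,b]$. Our variables are the sets $Z_y(t)$. Let $\psi=\mathbf 1\{F_v(t)\ge s\}$ and $P(t)=\mathbb E\psi$. The proof has three parts.

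Firstly, we compare $\sum_yI_y$ with $P'(t)$. The variable $Z_v(t)$ does not affect $\psi$. For $y\ne v$, fix all other variables, and let $A_y$ be the set reached from $v$ when $y$ is deleted. The set $R_t(v)$ depends on $Z_y(t)$ only through whether $Z_y(t)$ meets $A_y$. Call $y$ *pivotal* if $\psi=1$ when they meet and $\psi=0$ otherwise.

By (1), they fail to meet with probability $p_y=(1-f_y(A_y))e^{-tf_y(A_y)}$. Differentiating the distribution of one variable at a time gives
$$P'(t)=\sum_{y\ne v}\mathbb E\big[\mathbf 1\{y\text{ pivotal}\}\,p_yf_y(A_y)\big].$$
Besides, $I_y=\mathbb E[\mathbf 1\{y\text{ pivotal}\}\,2p_y(1-p_y)]$. Since $1-p_y\le(1+t)f_y(A_y)\le2f_y(A_y)$, we have
$$\sum_yI_y\le4P'(t).\tag{5}$$

Secondly, we apply Lemma 4. Mark each node $u$ independently with probability $1-e^{-m(u)/s}$, and let $\phi$ indicate that $R_t(v)$ contains a marked node. Given the marks, we compute $\phi$ by a backward search from all marked nodes. This search reads $Z_y(t)$ only if $y$ reaches a marked node. Averaged over the marks, that event has probability
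$$\mathbb E\big[1-e^{-F_y(t)/s}\big]\le\mathbb E\,F_y(t)/s\le\lambda/s.$$
In particular, $\mathbb E\phi\le\lambda/s$. Also, $\mathbb E[\phi\psi]\ge(1-1/e)P(t)$.

We apply Lemma 4 for each choice of marks and average. Since $\psi$ is independent of the marks, the conditional covariances average to $\mathbb E[\phi\psi]-\mathbb E\phi\,\mathbb E\psi$. With (5), we get
$$2\left(1-\frac1e-\frac\lambda s\right)P(t)\le\frac{4\lambda}{s}P'(t),$$
and hence
$$P'(t)\ge\left(\frac{s}{4\lambda}-\frac12\right)P(t).$$

Thirdly, we integrate from $a$ to $b$. Markov's inequality gives $P(b)\le\lambda/s$, and $e^{(b-a)/2}\le2$. Thus, for every $s>0$,
$$\Pr[F_v(a)\ge s]\le\frac{2\lambda}{s}\exp\left(-\frac{(b-a)s}{4\lambda}\right).$$
Consequently,
$$\mathbb E[F_v(a);F_v(a)\ge x]=x\Pr[F_v(a)\ge x]+\int_x^\infty\Pr[F_v(a)\ge s]\,ds\le2\lambda\left(1+\frac1z\right)e^{-z}.$$
This is at most $4\lambda e^{-z}$, since $z\ge1$. ■

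**Proof of Lemma 3.** Let $\rho$ attain the maximum in (3) at time $a$. Draw $v$ from $\rho$ independently of all triggering sets, and put $O=R_a(v)$. Then
$$\Pr[O\cap C\ne\emptyset]\ge c(a)\qquad\text{for every fixed nonempty }C.\tag{6}$$
Let $s=1/(2H)$ and $x=hs/4=h/(8H)$. The proof has three parts.

Firstly, we construct a live-edge graph $L'$ that is independent of $O$. Condition on $v$ and $O$. The only information about a node $y\notin O$ is that $Z_y(a)$ misses $O$. Thus, the original sets $T_y$, for $y\notin O$, are independent, and each is conditioned to miss $O$.

Using fresh randomness, form a set $Y$ that contains each $y\notin O$ independently with probability $f_y(O)$. Define triggering sets $T'_y$ as follows.

- If $y\notin O\cup Y$, let $T'_y=T_y$.
- If $y\in Y$, draw $T'_y$ from the triggering distribution of $y$ conditioned to meet $O$.
- If $y\in O$, draw $T'_y$ from the triggering distribution of $y$ with no conditioning.

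Given $v$ and $O$, the sets $T'_y$ are independent and have their unconditioned distributions. Their graph $L'$ is therefore distributed as $L$ and is independent of $(v,O)$.

Secondly, let $D$ be the $m$-weight of the set reachable from $O$ in $L'$. Assign each node to one source of $L'$ that reaches it, by a rule that depends only on $L'$. Let $\beta(C)$ be the weight assigned to source $C$, so that $\sum_C\beta(C)=1$. If $O$ meets $C$, then $O$ reaches all nodes assigned to $C$. Hence,
$$D\,\mathbf 1\{D\ge s\}\ge\sum_{C:\,\beta(C)\ge s}\beta(C)\,\mathbf 1\{O\cap C\ne\emptyset\}.$$
The sources with $\beta(C)<s$ have expected total weight at most $sH=1/2$. By (6) and the independence of $O$ and $L'$,
$$\mathbb E[D;D\ge s]\ge c(a)/2.\tag{7}$$

Thirdly, we recover a fraction of $D$ by time $a+h$. For $S\subseteq V\setminus O$, let $B(S)$ be the set reachable from $S$ inside $V\setminus O$ using the original sets $T_y$. We claim that
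$$D\le m(O\cup B(Y)).\tag{8}$$
Consider a path in $L'$ from $O$ to a node $u\notin O$. Any node outside $O$ that receives an edge of $L'$ from $O$ lies in $Y$. So the last node of the path in $O\cup Y$ belongs to $Y$. Every later node has $T'_y=T_y$. Therefore $u\in B(Y)$, which proves (8).

Form $Y_1$ by keeping each node of $Y$ independently with probability $h/2$, and let $\tilde F=m(O\cup B(Y_1))$. Condition on everything except this last step. Each node of $B(Y)$ lies in $B(Y_1)$ with probability at least $h/2$. By (8), the conditional mean of $\tilde F$ is at least $hD/2$. When $D\ge s$, the values of $\tilde F$ below $x$ contribute at most $x\le hD/4$ to this mean. With (7), we obtain
$$\mathbb E[\tilde F;\tilde F\ge x]\ge\frac h4\,\mathbb E[D;D\ge s]\ge\frac{h\,c(a)}{8}.\tag{9}$$

Now let $Y_2$ be the set of nodes outside $O$ that receive, during $(a,a+h]$, a new triggering set that meets $O$. Then $R_{a+h}(v)\supseteq O\cup B(Y_2)$. Given $v$, $O$ and the original sets $T_y$, each of $Y_1$ and $Y_2$ includes the nodes outside $O$ independently. The inclusion probabilities satisfy
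$$\Pr[y\in Y_2]=1-e^{-hf_y(O)}\ge\frac h2f_y(O)=\Pr[y\in Y_1].$$
Hence, $F_v(a+h)$ stochastically dominates $\tilde F$, and (9) also holds for $F_v(a+h)$. It holds on average over $v$, so it holds for some $v$. ■

**Proof of Theorem 2.** Let $\Lambda=\ln(1024/\epsilon)$. For $i\ge0$, define
$$t_i=\frac{\epsilon}{2^i},\qquad h_i=\frac{t_i}{4},\qquad z_i=\frac{h_i^2}{32H\,c(t_i)}.$$
Note that $t_i=t_{i+1}+2h_i$. Since $H\ge1$ and $c(t_i)\ge1/n$, we have $z_i\le n$ for all $i$.

Suppose that $z_i\ge1$, and let $m$ attain the minimum in (3) at time $t_i$. We apply Lemma 3 with $a=t_{i+1}$ and $h=h_i$. We apply Lemma 2 to the interval from $t_{i+1}+h_i$ to $t_i$, with $\lambda=c(t_i)$ and $x=h_i/(8H)$, so that its parameter $z$ equals $z_i$. The two lemmas bound the same expectation, and we obtain
$$\frac{h_i\,c(t_{i+1})}{8}\le4\,c(t_i)\,e^{-z_i}.$$
Therefore,
$$z_{i+1}=\frac{z_i}{4}\cdot\frac{c(t_i)}{c(t_{i+1})}\ge z_i\cdot\frac{\epsilon\,e^{z_i}}{512\cdot2^i}.\tag{10}$$

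Assume that $z_0\ge\Lambda$. If $z_i\ge\Lambda+i$, then $e^{z_i}\ge1024\cdot2^i/\epsilon$, and (10) gives $z_{i+1}\ge2z_i\ge\Lambda+i+1$. By induction, the sequence $z_i$ is unbounded, which contradicts $z_i\le n$.

Thus $z_0<\Lambda$. Since $z_0=\epsilon^2/(512H\,c(\epsilon))$, this means that $c(\epsilon)>\kappa/H$. By (2), any $\rho$ attaining the maximum in (3) at time $\epsilon$ has the required property.

Finally, a seed drawn from $\rho$ touches each fixed nonempty set $C$ with probability at least $\kappa/H$. It follows that
$$\sum_v\rho(v)Q(v)\ge\frac{\kappa}{H}\sum_Cq_C=\kappa,$$
so some node has score at least $\kappa$. ■
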